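# A Short Proof of the Convergence Bounds for Differentially Private Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differentially private personalized federated learning trains a shared initialization by two clipped and perturbed gradient steps per local epoch. Wei et al. stated convex and non-convex convergence bounds for this method. In this paper, we derive both bounds from one four-term identity and one scalar recursion. The proof needs no noise-free local trajectories, no similarity assumption on Hessians, and no Gaussian integration. The printed statements require repair: 1) the hypotheses of the convex bound are contradictory, so we prove it in a more general form that has instances, and 2) the non-convex bound is false in general, because it omits the randomness of the outer update and contains a stray factor. With that factor removed, we recover the printed constants whenever the omitted randomness is absent or there are enough local epochs. Otherwise one explicit term is added, and examples show that it cannot be dropped.**

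***Index Terms*—Federated meta-learning, differential privacy, gradient clipping, client drift.**

## I. Introduction

Federated learning lets many clients train a model without pooling their data. When the clients differ, personalized federated learning (PFL) seeks an initialization that each client can adapt by one gradient step. Since uploaded models can leak information, Wei et al. [1] proposed Rényi differential privacy based PFL (RDP-PFL), which clips and perturbs both the inner and the outer update.

The main result of [1] is a convergence guarantee with a convex part [1, Th. 2] and a non-convex part [1, Th. 3]. Its proof, the only one we know of, follows the route of [2] and [3]. It uses six lemmas and occupies Eqs. (49)–(277) of [1]. The private local models are compared with noise-free local models, and these with centralized gradient descent, through three separate recursions.

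In this paper, we give a shorter, self-contained argument. The contributions are the following.

- We split the centralized trajectory into one share per client and compare each private model directly with its share. One recursion then replaces three.
- We handle sampling, clipping and noise by one identity, and obtain smoothness and strong convexity from one derivative. The Hessian similarity assumption of [1] is not needed.
- We recover the constants of [1] up to two corrections, and show by counterexamples that both corrections are needed. The privacy accounting of [1] is a separate matter that we do not examine.

Sections II and III describe the objective and the algorithm. Section IV states the results, and Section V gives the counterexamples. Section VI discusses earlier work, and Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Objective of PFL

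Client $i$ has a loss $F_i:\mathbb R^S\to\mathbb R$ and a weight $p_i\ge0$, with $\sum_ip_i=1$. For an inner learning rate $\eta\ge0$, let

$$\theta_i(w)=w-\eta\nabla F_i(w),\qquad G_i(w)=F_i(\theta_i(w)).$$

Write $F=\sum_ip_iF_i$ and $G=\sum_ip_iG_i$. The goal is to minimize $G$. By the chain rule,

$$\nabla G_i=A_iu_i,\qquad A_i(w)=I-\eta\nabla^2F_i(w),\quad u_i(w)=\nabla F_i(\theta_i(w)).\tag{1}$$

### B. Clipping

Vectors carry the Euclidean norm and matrices the operator norm. Let $[x]_r=x/\max\{1,\|x\|/r\}$ and $s_+=\max\{s,0\}$. Then

$$\|[x]_r\|=\min\{\|x\|,r\},\qquad \|[x]_r-x\|=(\|x\|-r)_+.\tag{2}$$

On vectors, $[\cdot]_r$ is the projection onto a ball, so it is 1-Lipschitz.

## III. The RDP-PFL Algorithm

Fix $w^0$, a clipping threshold $C>0$ and an outer learning rate $\beta>0$. In round $t=0,\dots,T-1$, client $i$ starts from $w_i^{t,0}=w^t$ and performs $\tau_0$ epochs. At $w=w_i^{t,\tau}$, it uses a query batch $\mathcal D_i^{\rm Q}$, a support batch $\mathcal D_i^{\rm S}$, and noise vectors $n^{\rm Q},n^{\rm S}\sim\mathcal N(0,C^2\sigma^2I)$.

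*1) Inner Update:*

$$g_0=\nabla F_i(w,\mathcal D_i^{\rm Q}),\qquad \tilde\theta=w-\eta\big([g_0]_C+n^{\rm Q}\big).$$

*2) Outer Update:* With $g_1=I-\eta\nabla^2F_i(w,\mathcal D_i^{\rm Q})$ and $g_2=\nabla F_i(\tilde\theta,\mathcal D_i^{\rm S})$,

$$d_i^{t,\tau}=[g_1]_{\sqrt C}\,[g_2]_{\sqrt C}+n^{\rm S},\qquad w_i^{t,\tau+1}=w-\beta d_i^{t,\tau}.$$

The server then sets $w^{t+1}=\sum_ip_iw_i^{t,\tau_0}$. As in [1], the centralized trajectory of round $t$ is

$$\hat w^{t,0}=w^t,\qquad \hat w^{t,\tau+1}=\hat w^{t,\tau}-\beta\nabla G(\hat w^{t,\tau}).$$

We call the outer update *exact* if $n^{\rm S}=0$ and $g_2=\nabla F_i(\tilde\theta)$. All clipping, the inner noise and the query sampling remain in this case. It is the case that the proof in [1] accounts for, since [1, Eq. (227)] omits $n^{\rm S}$ and [1, Eq. (112)] omits the sampling error of $g_2$.

## IV. Convergence Analysis

Fix a convex set $\mathcal W\subseteq\mathbb R^S$ containing $w^0$, and let $w^\star$ minimize $G$ on $\mathcal W$. The setting of [1] is $\mathcal W=\mathbb R^S$. Section IV-B explains why we allow other sets.

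*Assumption 1:* For $w\in\mathcal W$, both $\|\nabla F_i(w)\|$ and $\|u_i(w)\|$ are at most $\min\{B,\lambda\}$.

*Assumption 2:* On $\mathbb R^S$, the Hessian $\nabla^2F_i$ is $\rho$-Lipschitz. It and its batch versions have norm at most $L$.

*Assumption 3:* For $w\in\mathcal W$, $\sum_ip_i\|\nabla F_i(w)-\nabla F(w)\|\le\varepsilon$.

*Assumption 4:* In every epoch of client $i$, the sampling errors

$$\xi^{\rm Q}=\|g_0-\nabla F_i(w)\|,\quad \xi^{\rm S}=\|g_2-\nabla F_i(\tilde\theta)\|,\quad \xi^{\rm H}=\|\nabla^2F_i(w,\mathcal D_i^{\rm Q})-\nabla^2F_i(w)\|$$

satisfy $\mathbb E\xi^{\rm Q},\mathbb E\xi^{\rm S}\le\sigma_G/\sqrt{m_i}$ and $\mathbb E\xi^{\rm H}\le\sigma_H/\sqrt{m_i}$.

These are the assumptions of [1] in the form in which they are used there, without Hessian similarity. For $\mathcal W=\mathbb R^S$, Assumption 1 says that $F_i$ is $\lambda$-Lipschitz with gradient bounded by $B$. The bound on batch Hessians is used in [1, Eq. (140)].

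Assumption 4 follows from per-sample variance bounds $\sigma_G^2$ and $\sigma_H^2$ (the latter in Frobenius norm) when each batch averages at least $m_i$ fresh, independent, unbiased samples. Indeed, the variances add and Jensen's inequality applies. The same step is taken in [1, Eqs. (104)–(112)], with $m_i=|\mathcal D_i^{\rm S}|$.

We use the constants

$$\kappa=1+\eta L,\quad L'=\kappa^2L+\eta\rho B,\quad a=1+\beta L',\quad N=\sum_{j=0}^{\tau_0-1}a^j,\quad c=\beta\Big(1-\frac{\beta L'}2\Big).$$

Throughout, $\beta L'<2$, so that $c>0$. The descent step in [1] also requires this.

Let $\mathcal A$ be the event that all $w_i^{t,\tau}$ and $\hat w^{t,\tau}$, for $t<T$ and $\tau\le\tau_0$, lie in $\mathcal W$. Write $\mathbb E_{\mathcal A}X=\mathbb E[X\mathbf 1_{\mathcal A}]$. For $\mathcal W=\mathbb R^S$, this is the ordinary expectation, which [1] leaves implicit in its theorems.

*Lemma 1:* Under Assumptions 1–3, the following hold on $\mathcal W$.

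(a) $\|\nabla G_i\|\le\kappa\lambda$ and $\sum_ip_i\|\nabla G_i-\nabla G\|\le\mu$, where $\mu=\varepsilon+4\eta LB$.

(b) $\nabla G_i$ is $L'$-Lipschitz.

(c) If $F_i$ is $l$-strongly convex and $\eta L\le1$, then

$$\langle\nabla G_i(w)-\nabla G_i(w'),w-w'\rangle\ge l'\|w-w'\|^2,$$

where $l'=(1-\eta L)(l-\eta L^2)-\eta\rho B$.

*Proof:* See Appendix A. ■

### A. Errors in RDP-PFL

*1) One Local Epoch:* Define

$$K=\kappa(B-\sqrt C)_++\sqrt C(\kappa-\sqrt C)_+,\qquad z_i=\sigma C\sqrt S+\frac{\sigma_G}{\sqrt{m_i}},$$

$$e_i=K+\kappa\eta L\big((B-C)_++z_i\big)+\frac{\eta B\sigma_H}{\sqrt{m_i}},\qquad \omega_i=\sigma C\sqrt S+\frac{\kappa\sigma_G}{\sqrt{m_i}}.$$

The term $\omega_i$ is the cost of the outer noise and the outer sampling. If the outer update is exact, we set $\omega_i=0$ instead.

*Lemma 2:* Under Assumptions 1, 2 and 4,

$$\mathbb E_{\mathcal A}\|d_i^{t,\tau}-\nabla G_i(w_i^{t,\tau})\|\le e_i+\omega_i.$$

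*Proof:* See Appendix B. ■

*2) One Communication Round:* The next lemma treats client drift and the accumulation of these errors together.

*Lemma 3:* Under Assumptions 1–4,

$$\mathbb E_{\mathcal A}\|w^{t+1}-\hat w^{t,\tau_0}\|\le R\triangleq\beta\mu(N-\tau_0)+\beta N\sum_ip_i(e_i+\omega_i).\tag{3}$$

*Proof:* See Appendix C. ■

### B. Convex Setting

*Assumption 5:* Each $F_i$ is $l$-strongly convex, and $\eta$ is small enough that $\eta L\le1$ and $l'>0$.

The two conditions on $\eta$ are implicit in [1, Eqs. (200) and (213)].

*Theorem 1:* Under Assumptions 1–5, with $\zeta=1-2l'\beta+L'l'\beta^2$,

$$\mathbb E_{\mathcal A}\big[G(w^T)-G(w^\star)\big]\le\zeta^{T\tau_0}\big(G(w^0)-G(w^\star)\big)+\frac{1-\zeta^{T\tau_0}}{1-\zeta^{\tau_0}}\,\kappa\lambda R.\tag{4}$$

*Proof:* See Appendix D. ■

*Remark 1:* Assumptions 1 and 5 give $l\|w-w'\|\le2B$ on $\mathcal W$. They therefore cannot both hold for $\mathcal W=\mathbb R^S$, a conflict pointed out for stochastic gradient descent in [4]. Read literally, [1, Th. 2] is vacuously true.

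Our proof does not use this fact, and Theorem 1 has instances. For example, take $F_i(w)=\frac12\|w-x_i\|^2$, $\eta<1$, and a closed ball $\mathcal W$. The probability of $\mathcal A$ tends to one as the ball grows, at the cost of larger $B$ and $\lambda$.

### C. Non-Convex Setting

*Theorem 2:* Under Assumptions 1–4,

$$\frac1T\sum_{t=0}^{T-1}\sum_{\tau=0}^{\tau_0-1}\mathbb E_{\mathcal A}\|\nabla G(\hat w^{t,\tau})\|^2\le\frac{G(w^0)-G(w^\star)}{cT}+\frac{\kappa\lambda R}{c}.\tag{5}$$

*Proof:* See Appendix D. ■

### D. Recovering the Printed Constants

In our notation, the right-hand side of [1, Th. 2] is that of (4) with $R$ replaced by

$$R_0=h(\tau_0)+\beta M\sum_ip_i\Big(\Xi+\frac{\kappa\eta L\sigma_G+\eta B\sigma_H}{\sqrt{m_i}}+\frac{\eta^2L\sigma_G\sigma_H}{m_i}\Big).\tag{6}$$

Here $M=\tau_0\sum_{j=0}^{\tau_0-1}(\tau_0-j)a^j$, and the explicit expressions in [1, Eqs. (26)–(28)] are

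$$h(\tau_0)=\beta(\kappa\varepsilon+\eta B\gamma)(N-\tau_0),\qquad \Xi=K+\kappa\eta L(2B+\Theta),$$

$$\Theta=2\sigma C\,c_S\prod_{\substack{3\le k\le S\\ k\equiv S\ (\mathrm{mod}\ 2)}}\frac{k-1}{k-2}.$$

The constant $\gamma\ge0$ measures Hessian dissimilarity, and $c_S$ is $\sqrt{2/\pi}$ for odd $S$ and $\sqrt{2\pi}$ for even $S$. To rewrite $\Xi$, we used $K=\kappa\max\{B,\sqrt C\}-\sqrt C\min\{\sqrt C,\kappa\}$.

Likewise, [1, Th. 3] is (5) with $R_0$ in place of $R$, except that the second summand of (6) is multiplied by an extra $\lambda$. This factor is absent from [1, Eq. (271)] and enters in the final rearrangement. For $\lambda\ge1$ it only weakens the bound. For $\lambda<1$ it can make the bound false, as Section V-C shows.

*Corollary 1:* We have

$$R\le R_0+\beta N\big(1-(\tau_0-1)\eta L\big)\sum_ip_i\omega_i.\tag{7}$$

In particular, (4) and (5) hold with the printed constant $R_0$ in place of $R$ in each of the following cases:

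1. the outer update is exact;
2. the outer update is noisy and sampled, and $(\tau_0-1)\eta L\ge1$.

*Proof:* See Appendix E. ■

## V. Counterexamples

We show that [1, Th. 3] cannot be proved as printed. Take one client, $S=\tau_0=\beta=1$, $\mathcal W=\mathbb R$, and $F(w)=b(1-\cos w)$. Then $B=\lambda=L=\rho=b$ and $\varepsilon=\gamma=0$.

We compute at $\eta=0$, where $G=F$ and $R_0=K$. For fixed $T$, both sides of the bound are continuous in $\eta$ by dominated convergence. Each violation therefore persists for small $\eta>0$.

### A. Outer Noise

Let $b=1$, $C=4$, $w^0=0$, $T=2$ and $\sigma>0$, with no sampling error. Then $K=0$ and $w^0$ is optimal, so the printed right-hand side is zero. However, $w^1=-n^{\rm S}$, so the left-hand side is $\frac12\mathbb E\sin^2(n^{\rm S})>0$.

The convex bound needs the same correction. For $F(w)=w^2/2$, $\mathcal W=[-1,1]$ and $T=1$, we again have $R_0=0$, while the left-hand side of (4) is positive.

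### B. Outer Sampling

Let $b=1$, $C=4$, $w^0=0$, $T=2$ and $\sigma=0$. Use batches of one sample with loss $F(w)+xw$, where $x$ is a uniform random sign. The printed right-hand side is again zero. Since $w^1=-x$, the left-hand side is $\frac12\sin^2 1$.

### C. The Extra Factor $\lambda$

Let $b=1/4$, $C=T^{-2}$, $w^0=\pi/2$ and $\sigma=0$, with no sampling error. Each step has length at most $C$, so all iterates stay within $1/T$ of $\pi/2$. As $T\to\infty$, the left-hand side tends to $1/16$.

Since $K\to1/4$ and $c=7/8$, the printed right-hand side tends to $\lambda^2/(4c)=1/56$, which is too small. The right-hand side of (5) tends to $1/14$.

## VI. Related Works

### A. Local Updates and Meta-Learning

The work in [2] compared local descent with a centralized trajectory restarted in each round, and obtained the drift factor $N-\tau_0$ in two stages. The work in [3] carried this method to strongly convex federated meta-learning. The descent argument in Appendix D is standard and is the one used in [1] and [3].

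Our change lies in how the distance to the centralized trajectory is bounded. The shares in Appendix C resemble the auxiliary sequence used for random reshuffling in [5], which sums component gradients evaluated at the optimum.

The work in [6] showed that the meta-objective inherits smoothness and strong convexity. Lemma 1(b) and (c) reprove this known fact with the constants of [1]. The closeness of the meta-gradient to the ordinary gradient, used in Lemma 1(a), is familiar from the expansions in [7].

The works in [8] and [9] gave non-convex guarantees for federated meta-learning in supervised and reinforcement learning, respectively. They concern averaged local iterates and involve neither clipping nor privacy noise.

### B. Private Federated Learning

The work in [10] analyzed clipping in differentially private federated averaging, which has no inner update. The comment [11] corrected derivations in an earlier analysis of private federated learning by Wei et al., for a different algorithm.

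## VII. Conclusion

Both convergence bounds for RDP-PFL follow from one estimate of the distance between the aggregated and centralized models. We obtained this estimate from one identity per epoch and one recursion per round. It yields the constants of [1], apart from a stray factor $\lambda$ and a term for the randomness of the outer update. Neither correction can be avoided in general.

## Appendix A: Proof of Lemma 1

By (1) and $\|A_i\|\le\kappa$, we have $\|\nabla G_i\|\le\kappa\lambda$ and

$$\|\nabla G_i-\nabla F_i\|\le\|(A_i-I)u_i\|+\|u_i-\nabla F_i\|\le2\eta LB.$$

Averaging gives $\|\nabla G-\nabla F\|\le2\eta LB$. Assumption 3 and the triangle inequality now give (a).

Along a segment $w+sx$ in $\mathcal W$, $0\le s\le1$, the matrix $A_i$ is $\eta\rho\|x\|$-Lipschitz in $s$, and $u_i$ is continuously differentiable. Thus $\nabla G_i=A_iu_i$ is absolutely continuous in $s$, and almost everywhere

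$$\frac{d}{ds}\nabla G_i=A_i\,\nabla^2F_i(\theta_i)\,A_ix+\frac{dA_i}{ds}u_i.$$

The two terms have norms at most $\kappa^2L\|x\|$ and $\eta\rho B\|x\|$. Integrating over $s$ gives (b).

In case (c), $A_i$ is symmetric, so the inner product of the first term with $x$ is at least $l\|A_ix\|^2\ge l(1-\eta L)^2\|x\|^2$. Since $l\le L$, we have $l(1-\eta L)\ge l-\eta L^2$. Integrating gives (c). □

## Appendix B: Proof of Lemma 2

Work on $\mathcal A$ at $w=w_i^{t,\tau}$. Write $A=A_i(w)$, $u=u_i(w)$ and $[\cdot]=[\cdot]_{\sqrt C}$. Then

$$[g_1][g_2]-Au=[g_1]\big([g_2]-[u]\big)+\big([g_1]-g_1\big)[u]+g_1\big([u]-u\big)+(g_1-A)u.$$

We have $\|g_1\|\le\kappa$ and $\|u\|\le B$. By (2), the two middle terms have total norm at most $K$. The last term has norm at most $\eta B\xi^{\rm H}$.

Since vector clipping is 1-Lipschitz, the first term has norm at most $\kappa\|g_2-u\|$, and

$$\|g_2-u\|\le\xi^{\rm S}+L\|\tilde\theta-\theta_i(w)\|\le\xi^{\rm S}+\eta L\big(\xi^{\rm Q}+(B-C)_++\|n^{\rm Q}\|\big).$$

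Add $\|n^{\rm S}\|$ and take expectations, using Assumption 4 and $\mathbb E\|n\|\le(\mathbb E\|n\|^2)^{1/2}=\sigma C\sqrt S$. The terms $\kappa\xi^{\rm S}+\|n^{\rm S}\|$ contribute at most $\omega_i$, and the others at most $e_i$. □

## Appendix C: Proof of Lemma 3

Fix a round and drop $t$ from the local and centralized iterates. Define the share of client $i$ in the centralized trajectory by

$$y_i^\tau=w^t-\beta\sum_{s<\tau}\nabla G_i(\hat w^s).$$

Then $\sum_ip_iy_i^\tau=\hat w^\tau$. On $\mathcal A$, Lemma 1(a) gives $\sum_ip_i\|y_i^\tau-\hat w^\tau\|\le\beta\mu\tau$. Put

$$r_\tau=\beta\mu\tau+\sum_ip_i\,\mathbb E_{\mathcal A}\|w_i^\tau-y_i^\tau\|,$$

so that $\sum_ip_i\mathbb E_{\mathcal A}\|w_i^\tau-\hat w^\tau\|\le r_\tau$.

In one epoch, $w_i^\tau-y_i^\tau$ changes by

$$-\beta\big(\nabla G_i(w_i^\tau)-\nabla G_i(\hat w^\tau)\big)-\beta\big(d_i^\tau-\nabla G_i(w_i^\tau)\big).$$

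With $e=\sum_ip_i(e_i+\omega_i)$, Lemmas 1(b) and 2 therefore give

$$r_{\tau+1}\le(1+\beta L')\,r_\tau+\beta(\mu+e),\qquad r_0=0.$$

Hence $r_{\tau_0}\le\beta(\mu+e)N$. Finally, $w^{t+1}-\hat w^{\tau_0}=\sum_ip_i(w_i^{\tau_0}-y_i^{\tau_0})$, so the left-hand side of (3) is at most $r_{\tau_0}-\beta\mu\tau_0\le R$. □

## Appendix D: Proof of Theorems 1 and 2

Let $\Delta(w)=G(w)-G(w^\star)$, which is non-negative on $\mathcal W$. On $\mathcal A$, the $L'$-smoothness of $G$ gives

$$\Delta(\hat w^{t,\tau+1})\le\Delta(\hat w^{t,\tau})-c\,\|\nabla G(\hat w^{t,\tau})\|^2.\tag{8}$$

Since $G$ is $\kappa\lambda$-Lipschitz on $\mathcal W$, Lemma 3 gives

$$\mathbb E_{\mathcal A}\Delta(w^{t+1})\le\mathbb E_{\mathcal A}\Delta(\hat w^{t,\tau_0})+\kappa\lambda R.\tag{9}$$

Apply $\mathbb E_{\mathcal A}$ to (8), sum over $\tau$, add (9), and sum over $t$. The values of $\Delta$ telescope, and division by $cT$ proves (5).

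Under Assumption 5, Lemma 1(c) gives, for $w\in\mathcal W$,

$$\Delta(w)\le\langle\nabla G(w),w-w^\star\rangle-\frac{l'}2\|w-w^\star\|^2\le\frac{\|\nabla G(w)\|^2}{2l'}.$$

So each step (8) multiplies $\Delta$ by at most $1-2l'c=\zeta$. Here $0\le\zeta<1$, because $0<l'\le L'$ and $0<c\le1/(2L')$. By (9),

$$\mathbb E_{\mathcal A}\Delta(w^{t+1})\le\zeta^{\tau_0}\,\mathbb E_{\mathcal A}\Delta(w^t)+\kappa\lambda R.$$

Iterating over $t$ proves (4). □

## Appendix E: Proof of Corollary 1

We compare $R/\beta$ with $R_0/\beta$ term by term, using $\kappa\ge1$, $N\ge\tau_0$ and $M\ge\tau_0N$. The terms containing $\varepsilon$, $K$ or $\sigma_H$ are no larger in $R/\beta$ than in $R_0/\beta$.

The terms $4\eta LB(N-\tau_0)+\kappa\eta L(B-C)_+N$ of $R/\beta$ total at most $\kappa\eta LB(5N-4\tau_0)$. They are covered by the term $2\kappa\eta LBM$ of $R_0/\beta$, because $5N-4\tau_0\le2M$:

- For $\tau_0=1$, this reads $1\le2$.
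- For $\tau_0=2$, it reads $5a-3\le4a+8$, which holds since $a<3$.
- For $\tau_0\ge3$, it follows from $M\ge3N$.

Next, $\frac{k-1}{k-2}\ge\sqrt{\frac{k}{k-2}}$. By telescoping, the product in $\Theta$ is at least $\sqrt S$ for odd $S$ and at least $\sqrt{S/2}$ for even $S$. Hence $\Theta\ge\sigma C\sqrt S$. Since $\kappa z_i\ge\omega_i$, the unused terms of $R_0/\beta$ total at least

$$\tau_0N\kappa\eta L\sum_ip_iz_i\ \ge\ N\sum_ip_i\big(\kappa\eta Lz_i+(\tau_0-1)\eta L\,\omega_i\big).$$

The remaining terms of $R/\beta$ are $N\sum_ip_i(\kappa\eta Lz_i+\omega_i)$. Subtracting gives (7). □

## References

[1] K. Wei, J. Li, C. Ma, M. Ding, W. Chen, J. Wu, M. Tao, and H. V. Poor, "Personalized federated learning with differential privacy and convergence guarantee," *IEEE Trans. Inf. Forensics Security*, vol. 18, 2023, doi: 10.1109/TIFS.2023.3293417.

[2] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 6, pp. 1205–1221, 2019.

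[3] S. Lin, G. Yang, and J. Zhang, "A collaborative learning framework via federated meta-learning," in *Proc. IEEE ICDCS*, 2020, pp. 289–299.

[4] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, "SGD and Hogwild! Convergence without the bounded gradients assumption," in *Proc. ICML*, 2018.

[5] K. Mishchenko, A. Khaled, and P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," in *Proc. NeurIPS*, 2020.

[6] C. Finn, A. Rajeswaran, S. Kakade, and S. Levine, "Online meta-learning," in *Proc. ICML*, 2019.

[7] A. Nichol, J. Achiam, and J. Schulman, "On first-order meta-learning algorithms," 2018, *arXiv:1803.02999*.

[8] A. Fallah, A. Mokhtari, and A. Ozdaglar, "Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach," in *Proc. NeurIPS*, 2020, pp. 3557–3568.

[9] A. Beikmohammadi, S. Khirirat, and S. Magnússon, "Personalized federated reinforcement learning via model-agnostic meta-learning: Convergence of exact and Hessian-free meta-policy gradients," 2026, *arXiv:2609.22833*.

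[10] X. Zhang, X. Chen, M. Hong, Z. S. Wu, and J. Yi, "Understanding clipping for federated learning: Convergence and client-level differential privacy," 2021, *arXiv:2106.13673*.

[11] K. Rajkumar, A. Goswami, K. Lakshmanan, and R. Gupta, "Comment on 'Federated learning with differential privacy: Algorithms and performance analysis'," *IEEE Trans. Inf. Forensics Security*, 2022, doi: 10.1109/TIFS.2022.3214717.
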